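\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\OPT}{OPT}

\title{Split-GPTQ: Near-optimal Low-precision plus Low-rank Quantization for Every Calibration Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
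A low-precision plus low-rank decomposition replaces a weight matrix $W\in\R^{N\times N'}$ by $Q+LR$, and is judged by the error $\|X(W-Q-LR)\|_F^2$ on a calibration matrix $X$. At a fixed bit-width, the known upper and lower bounds on this error match only under spectral assumptions on $X$. We determine the optimal error for every $X$, up to $O(\log\log N)$ bits per weight, and attain it in polynomial time. The answer is the value of a convex program with one constraint for each set of input channels, and it is not a function of the singular values of $X$. Our algorithm, Split-GPTQ, writes each weight as the sum of a coarse and a fine digit and rounds the two at different times of a GPTQ pass. For ranks $r\le N'/(b+2)$ and all but a $2^{-N'}$ fraction of weight matrices, its error with $b+O(\log\log N)$ bits is at most the exact optimum of any given $b$-bit alphabets of bounded range, with unrestricted factors of the same rank. The left factor $L$ is random and independent of the data. We also prove a counterpart for arbitrary norms, in which the required bit-width is given by volumes of coordinate projections. In both characterizations, the order $\log\log N$ of the overhead cannot be improved.
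\end{abstract}

\section{Introduction}\label{sec:intro}

Storing and moving weights accounts for much of the cost of running a large neural network. Post-training quantization lowers this cost by rounding each layer to a few bits per weight, guided by a small calibration data set \cite{gptq,quip}. Part of the accuracy lost in rounding can be recovered with a correction of low rank. A weight matrix $W$ is then stored as $Q+LR$, with $Q$ in low precision \cite{caldera,qera}.

Zhang and Saab \cite{zs} asked how accurate such a decomposition can be, and whether a good one can be found efficiently. They proved a lower bound in terms of the smallest singular value of the calibration matrix $X$, and gave an algorithm whose error is governed by the singular values after the first $r$. The two bounds agree when these trailing singular values are comparable. For general $X$ their ratio is unbounded. Saab, Zhang and Zhang \cite{szz} have since strengthened the lower bounds, and left open whether algorithms can meet them. The underlying problem is the following.
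\begin{quote}\itshape
Given the calibration matrix, the bit-width and the rank, what is the smallest achievable error, and does a polynomial-time algorithm reach it?
\end{quote}
We solve this problem for every calibration matrix, up to an additive $O(\log\log N)$ in the bit-width.

{\bf Notation.} The weight matrix is $W\in\R^{N\times N'}$, and its rows correspond to input channels. Unless stated otherwise $N\ge4$. We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$, and $C$ denotes absolute constants whose value may change. For a positive semidefinite matrix $A$, we write $A_S$ for the principal submatrix indexed by $S$ and $A/A_S$ for its Schur complement. The $k$-th elementary symmetric polynomial of the eigenvalues of $A$ is $e_k(A)$. The product of all but the $r$ smallest eigenvalues is $\pi_r(A)$. Empty products and determinants equal $1$. If $A$ has size $s>r$, then
\begin{equation}\label{eq:pi}
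\pi_r(A)\le e_{s-r}(A)\le 2^s\pi_r(A).
\end{equation}
For $A\succ0$, the function $S\mapsto\log\det A_S$ is submodular. Running times count arithmetic operations and evaluations of elementary functions on real numbers.

{\bf Layer-wise reconstruction.} Let $X\in\R^{m\times N}$ be the calibration matrix, $H=X^\top X$ its Hessian, and $X_r$ a best rank-$r$ approximation of $X$. We normalize the weights so that $W\in[-1,1]^{N\times N'}$. For a class $\mathcal C$ of low-precision matrices, the quantity of interest is
\begin{equation}\label{eq:opt}
\OPT_{\mathcal C,r}(W)=\min_{Q\in\mathcal C,\ L\in\R^{N\times r},\ R\in\R^{r\times N'}}\|XW-X(Q+LR)\|_F^2 .
\end{equation}
We show that the error per column at $b$ bits is described by
\begin{equation}\label{eq:D}
\D_r(H,b)=\min\Big\{\tr(H\Gamma):\ \Gamma\succeq0,\ \ \max_j\Gamma_{jj}\le1,\ \ e_{|S|-r}(\Gamma_S)\ge4^{-b|S|}\ \text{ for all } S\subseteq[N],\ |S|>r\Big\}.
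\end{equation}
The identity matrix is feasible for $b\ge0$, and the value is nonincreasing in $b$. The program is convex because $e_k^{1/k}$ is concave on positive semidefinite matrices \cite{ml}. For $r=0$ the constraints read $\det\Gamma_S\ge4^{-b|S|}$.

\subsection{Contributions and Roadmap}

\begin{itemize}[leftmargin=*]
\item {\bf A lower bound for every calibration matrix.} Theorem~\ref{thm:lower} bounds \eqref{eq:opt} from below in terms of \eqref{eq:D}, for all but an exponentially small fraction of weight matrices. It allows arbitrary alphabets of bounded range, vector quantization along rows, and group scales. The low-rank factors are unrestricted.

\item {\bf Split-GPTQ.} Theorem~\ref{thm:shape} shows that every covariance with diagonal at most $1$ and principal minors at least $4^{-b|S|}$ dominates the error covariance of an efficient scalar quantizer. This quantizer spends $b+\log\log N+O(1)$ bits on each weight and uses no entropy coding.

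\item {\bf A matching upper bound.} Theorem~\ref{thm:upper} attains the error $N'\D_r(H,b)$ for every $W$, in polynomial time, with $b+O(\log\log N)$ bits. A random left factor of exactly rank $r$ suffices. Corollary~\ref{cor:universal} gives a version with one alphabet for all rows and all $X$.

\item {\bf Near optimality.} Corollary~\ref{cor:main}, our main result, compares Split-GPTQ directly with the global minimizer of \eqref{eq:opt}. Section~\ref{sec:tight} also shows that the spectrum of $X$ does not determine the answer, and that the overhead in Theorem~\ref{thm:upper} has the optimal order.

\item {\bf Arbitrary norms.} Theorem~\ref{thm:norm} determines the bit-width needed to keep the rounding error inside any symmetric convex subset of the cube, to the same accuracy and again with an efficient algorithm.
\end{itemize}

\section{Related Work}\label{sec:related}

GPTQ \cite{gptq} rounds weights one at a time and passes each rounding error on to the remaining weights. Error bounds appear in \cite{quip,provable}. Our use of stochastic rounding to stay in a finite range comes from these papers, and \cite{quip} already constrains the diagonal of the error covariance in a convex program for that purpose. With a rank-$r$ correction and grid spacing $\delta$, the algorithm of \cite{zs} has error at most $\delta^2N'\|X-X_r\|_F^2/4$ on an infinite grid. For a flat spectral tail, \cite{zs} matches this up to constants, which is finer than our general result in that case. The lower bounds of \cite{szz} remove the norm constraint on $LR$ imposed in \cite{zs} and cover group scales. Like ours they are volume comparisons, but they see $X$ only through its singular values.

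{\bf Variable-rate quantization.} If bits can be moved freely between channels, the benchmark for Gaussian weights is reverse waterfilling \cite{op}. WaterSIC \cite{watersic} comes within $0.255$ bit of it in the high-rate limit, using entropy coding and a different rate for each channel. There is also a non-constructive vector codebook within $0.11$ bit for all Hessians \cite{hop}. GPTQ with a common step can lose about $\frac12\log\kappa$ bits at condition number $\kappa$, even after a random rotation \cite{li}. These results do not determine the limit for scalar alphabets of fixed size, with or without a low-rank term.

{\bf Rate splitting and convex geometry.} Splitting a user into two virtual users is an idea of Rimoldi and Urbanke \cite{ru}; see also \cite{gruw}. Chen, Tian, Berger and Hemami \cite{ctbh} combined it with Gram--Schmidt orthogonalization to build multiple description quantizers, and theirs is the closest precedent for our construction. We compute the splitting by a method in the style of push-relabel algorithms \cite{fi}. Theorem~\ref{thm:norm} is an analogue, for products of finite sets, of the volumetric descriptions of covering radii \cite{kl,rr} and of hereditary discrepancy \cite{dntt}. Its use of the $\ell$-position and of recursion on projections is modeled on \cite{dntt,rr}.

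\section{Information Theoretic Lower Bounds}\label{sec:lower}

We first specify the competing representations. Each row has a budget of $b$ bits per entry, and the rows may share some real parameters.

\begin{definition}\label{def:format}
A \emph{$b$-bit format with $p$ shared parameters} is given by nonempty sets $\mathcal C_1,\dots,\mathcal C_N$. Each consists of at most $2^{bN'}$ maps $[0,1]^p\to[-2,2]^{N'}$ that are $6$-Lipschitz in the maximum norms. The class $\mathcal C$ consists of the matrices with rows $c_1(\theta),\dots,c_N(\theta)$, where $c_j\in\mathcal C_j$ and $\theta\in[0,1]^p$.
\end{definition}

The main case is $p=0$, where $\mathcal C_j$ is a list of possible rows. It includes every assignment of $2^b$-point alphabets in $[-2,2]$ to the entries. It also includes vector quantizers, lookup tables and sparse outliers within a row, if their storage is counted in $b$. Uniform grids whose endpoints in $[-2,2]$ are tuned per column or per group are covered by two parameters per grid. A format may be designed with knowledge of $X$.

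\begin{theorem}[Lower Bound for Every Calibration Matrix]\label{thm:lower}
There is an absolute constant $c\ge1$ with the following property. Let $\mathcal C$ be a $b$-bit format with $p$ shared parameters, let $0\le r<N'$, and set
\[
b^+=(b+c)\frac{N'}{N'-r},\qquad r^+=r+\Big\lceil\frac{p}{N'-r}\Big\rceil .
\]
For every $X$, the inequality
\[
\OPT_{\mathcal C,r}(W)\ge N'\,\D_{r^+}(H,b^+)
\]
holds for all $W\in[-1,1]^{N\times N'}$ outside a set of relative volume at most $2^{-N'}$.
\end{theorem}

\begin{remark}
The matrix $\Gamma$ in \eqref{eq:D} stands for the covariance of the error left after the low-rank correction. The rows in $S$ receive only $b|S|$ bits per column, so the error on these rows must occupy a volume of about $2^{-b|S|}$. The correction can remove $r$ directions of that error, and the remaining $|S|-r$ must account for the volume. Spectral lower bounds count the bits of the whole matrix, which corresponds to the single set $S=[N]$.
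\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the inequality fails on a set of relative volume greater than $2^{-N'}$, and let $W$ be uniform on that set. Choose an optimal $Q$, with parameter $\theta$, measurably in $W$. Let $P$ be the orthogonal projection onto $r$ leading right singular vectors of $X(W-Q)$, and put $F=(W-Q)(I-P)$. By the Eckart--Young theorem, $\OPT_{\mathcal C,r}(W)=\|XF\|_F^2$. Define
\[
\Gamma=\frac{1}{9N'}\,\E FF^\top .
\]
The rows of $W-Q$ have norm at most $3\sqrt{N'}$, so $\Gamma_{jj}\le1$. Also $\tr(H\Gamma)<\D_{r^+}(H,b^+)$. We obtain a contradiction by showing that $\Gamma$ is feasible.

Fix $S$ with $s=|S|>r^+$, and let $d=sN'$. Write $W_S$ and $Q_S$ for the rows in $S$. The density of $W_S$ is at most $2^{N'-d}\le1$. Fix $\epsilon\in(0,1]$ and put
\[
M=\Gamma_S+\epsilon^2I,\qquad Y=\frac{W_S-Q_S}{3\sqrt{N'}} .
\]
Then $\E\|M^{-1/2}Y(I-P)\|_F^2=\tr(M^{-1}\Gamma_S)\le s$. With probability at least $1/2$, this squared norm is at most $2s$.

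The rank-$r$ orthogonal projections on $\R^{N'}$ have an $\epsilon$-net in operator norm with at most $(C/\epsilon)^{r(N'-r)}$ elements \cite{szarek}, where we take $C\ge2$. Let $P_0$ be a net point within $\epsilon$ of $P$. Similarly, replace $\theta$ by a point within $\epsilon/2$ from a fixed grid of at most $(2/\epsilon)^p$ points. This changes $Y$ to a matrix $Y_0$ with $\|Y-Y_0\|_F\le\epsilon\sqrt s$ and $\|Y_0\|_F\le\sqrt s$. Since $\|M^{-1/2}\|_{\rm op}\le1/\epsilon$, on the event above we have
\[
\big\|M^{-1/2}Y_0(I-P_0)+Y_0P_0\big\|_F^2\le(\sqrt2+1+1)^2s+s\le13s .
\]
The linear map applied to $Y_0$ here has determinant $(\det M)^{-(N'-r)/2}$. A ball of radius $\sqrt{117d}$ in $\R^d$ has volume at most $(2\pi e\cdot117)^{d/2}\le45^d$. So each choice of $(c_j)_{j\in S}$ and of the two net points confines $W_S$ to a set of volume at most $45^d(\det M)^{(N'-r)/2}$. Summing over the choices gives
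\[
\tfrac12\le 2^{bd}\,(C/\epsilon)^{r^+(N'-r)}\,45^d\,(\det M)^{(N'-r)/2}.
\]
As $r^+(N'-r)\le d$, it follows that for every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:vol}
\det(\Gamma_S+\epsilon^2I)\ge\epsilon^{2r^+}\,4^{-(b+\log(90C))\,sN'/(N'-r)} .
\end{equation}

Let $\gamma_1\ge\dots\ge\gamma_s$ be the eigenvalues of $\Gamma_S$. Letting $\epsilon\to0$ in \eqref{eq:vol} shows that $\gamma_{s-r^+}>0$. Now take $\epsilon^2=\min\{1,\gamma_{s-r^+}\}$. For $i\le s-r^+$ we have $\gamma_i+\epsilon^2\le2\gamma_i$. The other $r^+$ eigenvalues sum to at most $r^+\epsilon^2$, because $\tr\Gamma_S\le s$. By the AM--GM inequality, the left side of \eqref{eq:vol} is at most $2^s\epsilon^{2r^+}\pi_{r^+}(\Gamma_S)$. The powers of $\epsilon$ cancel, and \eqref{eq:pi} gives $e_{s-r^+}(\Gamma_S)\ge4^{-b^+s}$ with $c=\log(90C)+\frac12$.
\end{proof}

\section{Split-GPTQ}\label{sec:alg}

We now build an algorithm that attains \eqref{eq:D}. Section~\ref{sec:gptq} records what we need about GPTQ. Section~\ref{sec:split} contains the splitting construction, Section~\ref{sec:upper} adds the low-rank term, and Section~\ref{sec:tight} compares the result with the lower bound.

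\subsection{GPTQ with a Prescribed Error Covariance}\label{sec:gptq}

Let $\Omega\in\R^{n\times n}$ be positive definite, with lower triangular Cholesky factorization $\Omega=\Psi\Psi^\top$, and let $\tau\ge1$. A \emph{GPTQ pass} starts from $y=y^{(0)}\in\R^n$. For $i=1,\dots,n$, it rounds $y_i$ at random and without bias to one of its two neighbors in $(\Psi_{ii}/\tau)\Z$. Calling the result $z_i$, it then updates
\[
y\gets y+(z_i-y_i)\,\Psi_{\cdot,i}/\Psi_{ii}.
\]
Ordinary GPTQ takes $\Omega$ to be the inverse of the dampened Hessian. Steps proportional to $\Psi_{ii}$ are those of WaterSIC \cite{watersic}. Note that $\Psi_{ii}^2$ is the conditional variance of the $i$-th coordinate of a $\mathcal N(0,\Omega)$ vector given the earlier coordinates. The next lemma is standard.

\begin{lemma}\label{lem:pass}
The output is $z=y^{(0)}+\tau^{-1}\Psi\xi$, where $\E\xi\xi^\top\preceq I/4$ and $\mathbb P(|\langle a,\xi\rangle|>\tau\|a\|_2)\le2e^{-2\tau^2}$ for every $a\in\R^n$. Moreover, $\E\|\xi\|\le2\,\E\|g\|$ for every seminorm, where $g\sim\mathcal N(0,I_n)$. These conclusions also hold if finer grids are used.
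\end{lemma}

\begin{proof}
Let $\xi_i=\tau(z_i-y_i)/\Psi_{ii}$ at step $i$. The identity follows from the triangularity of $\Psi$. Given the past, $\xi_i$ has mean zero and lies in an interval of length at most $1$. This gives the covariance bound, and the Azuma--Hoeffding inequality gives the tail bound. A mean-zero variable in $[-1,1]$ is dominated in convex order by a random sign. Hence replacing $\xi_n,\dots,\xi_1$ in turn by independent signs does not decrease $\E\|\xi\|$. For a vector of random signs, Jensen's inequality bounds the expected seminorm by $\sqrt{\pi/2}\,\E\|g\|$.
\end{proof}

\subsection{The Split-GPTQ Construction}\label{sec:split}

To obtain an error covariance $\Sigma$, one could run the pass with $\Omega=\Sigma$. Coordinate $i$ would then need about $\log(1/\Psi_{ii})$ bits. These numbers have the right average, but they can be very unequal in every ordering, since coordinates rounded late need finer grids. We equalize them by rounding part of a weight early and the rest later.

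\begin{theorem}[Noise Shaping at a Fixed Bit-width]\label{thm:shape}
Let $N\ge1$, and let $\Sigma\in\R^{N\times N}$ be positive definite with
\[
\max_j\Sigma_{jj}\le1,\qquad\det\Sigma_S\ge4^{-b|S|}\quad\text{for all }S\subseteq[N].
\]
In time polynomial in $N$ and $b$, one can construct alphabets $\A_1,\dots,\A_N\subset\R$ with $|\A_j|\le30\ln(16N)\,2^b$, and a randomized map $w\mapsto q$ that takes $O(N^2)$ operations, such that for every $w\in[-2,2]^N$:
\begin{enumerate}[label=(\roman*)]
\item with probability at least $3/4$, $q\in\A_1\times\dots\times\A_N$ and $\|q-w\|_\infty\le1$;
\item $\E(q-w)(q-w)^\top\preceq\Sigma/4$;
\item $\E\|q-w\|\le2\,\E\|E\|$ for every seminorm, where $E\sim\mathcal N(0,\Sigma)$.
\end{enumerate}
\end{theorem}

\paragraph{Schedules.} A schedule assigns to each coordinate $j$ a \emph{level} $\ell_j\in\{0,1,\dots\}$ and a number $\nu_j\in(0,\infty]$. Time slots are pairs $(\ell,j)$, ordered by decreasing $\ell$ and then by increasing $j$. We place Gaussian variables, called \emph{digits}, in these slots. Let $E\sim\mathcal N(0,\Sigma)$.
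\begin{itemize}[leftmargin=*]
\item If $\nu_j=\infty$, then $j$ is \emph{whole}. Its only digit is $E_j$, in slot $(\ell_j,j)$.
\item If $\nu_j<\infty$, then $j$ is \emph{split}. Let $Z_j\sim\mathcal N(0,\nu_j)$ be independent of everything else. The coarse digit $E_j-Z_j$ occupies slot $(\ell_j+1,j)$, and the fine digit $Z_j$ occupies slot $(\ell_j,j)$.
\end{itemize}
Let $d_j$ be the conditional variance of the first digit of $j$ given all earlier digits, and define $d_j'$ likewise for the fine digit. The \emph{load} of $j$ is $\rho_j=1/d_j$ if $j$ is whole, and $\rho_j=\nu_j/(d_jd_j')$ if $j$ is split. Coordinate $j$ will need about $\frac12\log\rho_j$ bits.

Let $u_j$ and $v_j$ be the conditional variances of $E_j$ given the digits of other coordinates that precede the slots $(\ell_j+1,j)$ and $(\ell_j,j)$, respectively. They do not depend on $\nu_j$. Comparing with the variance given all other coordinates of $E$, and using Hadamard's inequality, we get
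\begin{equation}\label{eq:uv}
1\ge u_j\ge v_j\ge\frac{\det\Sigma}{\det\Sigma_{[N]\setminus\{j\}}}\ge\max\{4^{-bN},\lambda_{\min}(\Sigma)\}.
\end{equation}
A whole coordinate has load $1/v_j$. For a split coordinate,
\begin{equation}\label{eq:load}
d_j=\nu_j+u_j,\qquad d_j'=\frac{\nu_jv_j}{\nu_j+v_j},\qquad\rho_j=\frac{\nu_j+v_j}{v_j(\nu_j+u_j)} .
\end{equation}
As $\nu_j$ decreases from $\infty$ to $0$, the load decreases from $1/v_j$ to $1/u_j$. The value $1/u_j$ is the load after \emph{promoting} $j$, by which we mean making it whole at level $\ell_j+1$.

\begin{lemma}\label{lem:loads}
(a) Lowering $\nu_j$ or promoting $j$ does not decrease the load of any other coordinate.

(b) If the digits of the coordinates in $S$ precede all other digits, then $\prod_{j\in S}\rho_j=1/\det\Sigma_S$.
\end{lemma}

\begin{proof}
(a) Consider a digit of another coordinate. If it precedes $(\ell_j+1,j)$, it is unaffected. If it follows $(\ell_j,j)$, then coordinate $j$ contributes $E_j$ to the conditioning, possibly with the independent variable $Z_j$, so it is again unaffected. If it lies in between, it is conditioned on $E_j$ plus independent Gaussian noise of variance $\nu_j$, and promotion corresponds to $\nu_j=0$. Reducing the noise cannot increase its conditional variance.

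(b) The product of the conditional variances of these digits is the determinant of their covariance. They are obtained from $E_S$ and the variables $Z_j$ by a linear map of determinant $\pm1$. So that determinant is $\det\Sigma_S$ times the product of $\nu_j$ over split $j\in S$.
\end{proof}

\begin{algorithm}[t]
\caption{Balance the loads for a covariance $\Sigma$ and a bit-width $b$}\label{alg:balance}
\begin{algorithmic}[1]
\STATE Make every coordinate whole, at level $0$
\WHILE{some $j$ has $\rho_j>4^{b+1}$}
\IF{$1/u_j>4^b$}
\STATE Promote $j$
\ELSE
\STATE Lower $\nu_j$ to the value at which \eqref{eq:load} gives $\rho_j=2\cdot4^b$
\ENDIF
\ENDWHILE
\STATE \textbf{return} the schedule $(\ell_j,\nu_j)_{j\in[N]}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:balance}
Under the assumptions of Theorem~\ref{thm:shape}, Algorithm~\ref{alg:balance} stops after at most $N^2(2bN+2)$ iterations. In its output, all loads are at most $4^{b+1}$, and every split coordinate has $\lambda_{\min}(\Sigma)\le\nu_j\le1$.
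\end{lemma}

\begin{proof}
Call a coordinate \emph{moved} if the loop has selected it. A move leaves its load above $4^b$, and by Lemma~\ref{lem:loads}(a) the moves of other coordinates preserve this. By Lemma~\ref{lem:loads}(b) and the assumption on minors, the digits of a nonempty set of moved coordinates can therefore never precede all other digits. In particular, some coordinate is unmoved and has level $0$.

Suppose some level reaches $N$. Then some $\ell\in\{1,\dots,N-1\}$ is not the level of any coordinate. The coordinates with $\ell_j>\ell$ are moved, and their digits lie at levels at least $\ell+1$. All other digits lie at levels at most $\ell$. This is impossible, so each coordinate is promoted at most $N-1$ times.

Now consider an execution of line 6 that changes $\nu_j$ from $\nu$ to $\nu'$, and write $u=u_j$, $v=v_j$. We have $1/v>4^{b+1}$, $4^bu\ge1$, and
\[
\nu'+v=2\cdot4^b\,v\,(\nu'+u).
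\]
The right side is less than $(\nu'+u)/2$, so $\nu'<u\le1$. It is at least $2v$, so $\nu'\ge v$. If $\nu$ is finite, the load has dropped by a factor greater than two, so \eqref{eq:load} gives $\nu'+v<(\nu+v)/2$ and hence $\nu'<\nu/2$. By \eqref{eq:uv}, line 6 is executed at most $2bN+1$ times for a given coordinate at a given level. The claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Run Algorithm~\ref{alg:balance}, each iteration of which takes $O(N^3)$ operations. Let $\Omega=\Psi\Psi^\top$ be the covariance of the $n\le2N$ digits in time order. Let $A\in\{0,1\}^{N\times n}$ add the digits of each coordinate, so that $A\Omega A^\top=\Sigma$. Set $\tau^2=\frac12\ln(16N)\ge1$.

Given $w$, let $y^{(0)}$ hold $w_j$ in the first digit of $j$ and $0$ in each fine digit. Run the GPTQ pass and return $q=Az$. Then $q-w=\tau^{-1}A\Psi\xi$, and Lemma~\ref{lem:pass} gives (ii) and (iii).

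Row $j$ of $A\Psi$ has norm $\sqrt{\Sigma_{jj}}\le1$, and the row of $\Psi$ for the fine digit of $j$ has norm $\sqrt{\nu_j}\le1$. So, except with probability $2N\cdot2e^{-2\tau^2}=1/4$, we have $\|q-w\|_\infty\le1$ and each rounded fine digit is at most $\sqrt{\nu_j}$ in absolute value. Each rounded first digit then lies in $[-4,4]$. Thus $q_j$ belongs to
\begin{equation}\label{eq:alphabet}
\A_j=\big(\delta_j\Z\cap[-4,4]\big)+\big(\delta_j'\Z\cap[-\sqrt{\nu_j},\sqrt{\nu_j}]\big),\qquad\delta_j=\frac{\sqrt{d_j}}{\tau},\quad\delta_j'=\frac{\sqrt{d_j'}}{\tau},
\end{equation}
where the second summand is omitted if $j$ is whole. Since $d_j\le2$ and $d_j'\le\nu_j$, the two summands have at most $10\tau/\sqrt{d_j}$ and $3\tau\sqrt{\nu_j/d_j'}$ elements. Therefore $|\A_j|\le30\tau^2\sqrt{\rho_j}\le30\ln(16N)\,2^b$.
\end{proof}

\subsection{Upper Bounds on Layer-wise Reconstruction Error}\label{sec:upper}

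Errors in the column space of $L$ are removed by the right factor $R$. We therefore apply Theorem~\ref{thm:shape} to a multiple of $\Gamma+LL^\top$. This requires a single $L$ that supplies the $r$ missing directions for all sets $S$ at once.

Let $k=\lceil\log N\rceil$, and let $G\in\R^{N\times r}$ have independent standard Gaussian entries. If $r<2k$, set $L=G/\sqrt r$. Otherwise, form $L$ by dividing the first $r-k$ columns of $G$ by $\sqrt r$ and the last $k$ by $\sqrt k$. We call $L$ a \emph{random left factor}. Its column space is uniformly distributed.

\begin{proposition}\label{prop:random}
Let $1\le r<N$, and let $\Gamma\succ0$ satisfy $\max_j\Gamma_{jj}\le2$ and $\pi_r(\Gamma_S)\ge4^{-b|S|}$ for all $S$. With probability at least $0.9$, every row of a random left factor has squared norm at most $40\log N$, and
\[
\det(\Gamma+LL^\top)_S\ge4^{-(b+C\log\log N)|S|}\qquad\text{for all }S\subseteq[N].
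\]
\end{proposition}

The proof is given in Appendix~\ref{sec:proofs}. A direct union bound would lose order $\log N$ bits. The main step is to show that only a few sets $S$ are at risk.

\begin{theorem}[Error of Split-GPTQ]\label{thm:upper}
Let $X$ be arbitrary, $b\ge0$ and $0\le r<N$. With probability at least $0.9$ over a random left factor $L$, the following holds. From $H$ and $L$ one can compute alphabets $\A_1,\dots,\A_N\subset[-2,2]$ with
\[
\log|\A_j|\le b+C\log\log N,
\]
and then, for every $W\in[-1,1]^{N\times N'}$, matrices $Q$ and $R$ such that row $j$ of $Q$ has entries in $\A_j$ and
\[
\|XW-X(Q+LR)\|_F^2\le N'\,\D_r(H,b).
\]
The expected running time is polynomial in $m,N,N',b$ and, if $X\ne X_r$, in $\log(\|X\|_F/\|X-X_r\|_F)$.
\end{theorem}

\begin{proof}
If $X=X_r$, then $XL$ and $X$ have the same column space almost surely, and $Q=0$ gives error zero. Assume $X\ne X_r$. When $r=0$, terms containing $L$ are omitted. Write $\D=\D_r(H,b)$, and let $\Gamma^\star$ attain it.

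By \eqref{eq:pi}, $\pi_r(\Gamma^\star)\ge2^{-N}4^{-bN}$. Since $\tr\Gamma^\star\le N$, the product of any subset of its eigenvalues is at most $e^{N/e}\le2^N$. So its $(N-r)$-th largest eigenvalue is at least $4^{-(b+1)N}$, and $\D\ge4^{-(b+1)N}\|X-X_r\|_F^2$. Consequently
\[
\epsilon=\frac{4^{-(b+1)N}\|X-X_r\|_F^2}{2\|X\|_F^2}\qquad\text{satisfies}\qquad\epsilon\le\tfrac12,\quad2\epsilon\tr H\le\D .
\]

\emph{Step 1: choosing the covariance.} Apply Proposition~\ref{prop:random} to $\Gamma^\star+\epsilon I$, with $b+\frac12$ in place of $b$. With probability at least $0.9$, for $b_1=b+C\log\log N$, the convex set
\[
\mathcal F=\big\{\Gamma\succeq\epsilon I:\ \max_j\Gamma_{jj}\le2,\ \ \log\det(\Gamma+LL^\top)_S+2b_1|S|\ge0\ \text{ for all }S\big\}
\]
contains $\Gamma^\star+\epsilon I$. It then contains every $\Gamma^\star+B$ with $\epsilon I\preceq B\preceq2\epsilon I$. These matrices include a Frobenius ball of radius $\epsilon/2$ on which $\tr(H\Gamma)\le\D+2\epsilon\tr H$.

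A violated minor constraint can be found in polynomial time by submodular function minimization \cite{schrijver}, and its gradient gives a separating hyperplane. Run the ellipsoid method \cite{gls} from the ball of radius $2N$, cutting with the objective $\tr(H\Gamma)$ whenever the center is feasible. After $\mathrm{poly}(N,\log(1/\epsilon))$ steps the ellipsoid is too small to contain the ball above, so an objective cut has removed one of its points. The best feasible center $\Gamma$ therefore satisfies
\begin{equation}\label{eq:found}
\tr(H\Gamma)\le\D+2\epsilon\tr H\le2\D .
\end{equation}

\emph{Step 2: choosing the alphabets.} The matrix $\Sigma=(\Gamma+LL^\top)/(41\log N)$ satisfies the assumptions of Theorem~\ref{thm:shape} with bit-width $b_1+\frac12\log(41\log N)$. Take the resulting alphabets and intersect them with $[-2,2]$. They have the claimed size.

\emph{Step 3: rounding.} For each column $w$ of $W$, draw $q$ as in Theorem~\ref{thm:shape}, and choose the corresponding column of $R$ by least squares. The error is $\|\Pi X(w-q)\|_2^2$, where $\Pi$ projects onto the orthogonal complement of the column space of $XL$. Since $\Pi XL=0$, property (ii) bounds its expectation by $\frac14\tr(\Pi X\Sigma X^\top\Pi)\le\frac18\tr(H\Gamma)$. By Markov's inequality and property (i), with probability at least $1/2$ the vector $q$ lies in the alphabets and has error at most $\frac12\tr(H\Gamma)\le\D$. Redraw until this happens, and sum over the columns.
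\end{proof}

We refer to these three steps as Split-GPTQ. At the price of a small additive error, its alphabets can also be made independent of the data.

\begin{corollary}[One Alphabet for All Calibration Matrices]\label{cor:universal}
For all $N$, $b$ and $\epsilon\in(0,\frac12]$, there is an explicit alphabet $\A\subset[-2,2]$ with $\log|\A|\le b+C\log\log(N/\epsilon)$ and the following property. For every $X$ and $r$, Theorem~\ref{thm:upper} holds with $Q\in\A^{N\times N'}$, with error at most $N'(\D_r(H,b)+\epsilon\|X\|_F^2)$, and in expected time $\mathrm{poly}(m,N,N',b,\log(1/\epsilon))$.
\end{corollary}

\begin{proof}
Run the algorithm with the given $\epsilon$, and use only the first inequality in \eqref{eq:found}. In \eqref{eq:alphabet}, round $\delta_j$ and $\delta_j'$ down, and $\sqrt{\nu_j}$ up, to powers of two. Lemma~\ref{lem:pass} still applies, and the bound on $|\A_j|$ grows by a factor of at most $8$. We have $\lambda_{\min}(\Sigma)\ge\epsilon/(41\log N)$. By \eqref{eq:uv}, \eqref{eq:load} and Lemma~\ref{lem:balance}, each of the three numbers thus has $O(\log(N/\epsilon))$ possible values. Let $\A$ be the part in $[-2,2]$ of the union of the $O(\log^3(N/\epsilon))$ such alphabets that obey the size bound.
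\end{proof}

\subsection{Near Optimality of Split-GPTQ}\label{sec:tight}

The two bounds combine into a comparison that makes no assumption on $X$.

\begin{corollary}[Main Result]\label{cor:main}
Let $X$ be arbitrary, let $0\le r<N$ with $r(b+2)\le N'$, and let $\mathcal C$ be any $b$-bit format with $p=0$. With probability at least $0.9$ over $L$, Split-GPTQ with rank $r$ and $b+O(\log\log N)$ bits per weight satisfies
\[
\|XW-X(Q+LR)\|_F^2\le\OPT_{\mathcal C,r}(W)
\]
for all $W\in[-1,1]^{N\times N'}$ outside a set of relative volume at most $2^{-N'}$. For $p>0$, the same holds when Split-GPTQ uses the rank $r^+$ of Theorem~\ref{thm:lower}, provided $r^+<N$.
\end{corollary}

\begin{proof}
The rank condition gives $r/(N'-r)\le1/(b+1)$, so $b^+\le b+2c$. Apply Theorem~\ref{thm:upper} with $b+2c$ in place of $b$, and then Theorem~\ref{thm:lower}.
\end{proof}

\subsubsection{The Role of the Spectrum}

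Let $V_r$ contain $r$ leading right singular vectors of $X$. The matrix $\Gamma=4^{-b}(I-V_rV_r^\top)$ is feasible in \eqref{eq:D}, because $\Gamma_S$ has at least $|S|-r$ eigenvalues equal to $4^{-b}$. Hence
\[
\D_r(H,b)\le4^{-b}\|X-X_r\|_F^2,
\]
which is the form of the bound in \cite{zs}. Better feasible points come from the inequality
\begin{equation}\label{eq:jensen}
\log\det\Gamma_S\ge\sum_{j\in S}(\log\Gamma)_{jj},
\end{equation}
a consequence of the operator concavity of the logarithm.

For example, let $t$ divide $N$ and let $r\le N/(2t)$. Let $H_1$ be the projection onto $N/t$ coordinates. Let $H_2$ be block diagonal with $t\times t$ blocks $\frac1t\mathbf 1\mathbf 1^\top$. These matrices have the same spectrum, yet
\[
\D_r(H_1,b)\ge\frac Nt\,4^{-2b-1},\qquad\D_r(H_2,b)\le\frac Nt\,4^{-tb}.
\]
For the first bound, take $S$ to be the support of $H_1$, with $s=N/t$, and use Maclaurin's inequality $e_{s-r}(\Gamma_S)\le\binom sr(\tr\Gamma_S/s)^{s-r}$. For the second, take $\Gamma=I-(1-4^{-tb})H_2$. Then $\Gamma\preceq I$, and \eqref{eq:jensen} gives $e_{|S|-r}(\Gamma_S)\ge\det\Gamma_S\ge4^{-b|S|}$.

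Thus two Hessians with the same spectrum can require bit-widths that differ by an arbitrarily large factor. The example also shows why we must go beyond a common uniform grid. On such a grid the sum of a block takes at most $t2^b$ values. For $H_2$ and $r=0$, no rounding rule can then make the worst-case error decay faster than $4^{-b}$.

A spectral description reappears after a random rotation. Let $H$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and define $\omega$ by $\sum_i\frac12\log\max\{1,\lambda_i/\omega\}=bN$. Let $\Gamma$ have the eigenvectors of $H$ and eigenvalues $\min\{1,\omega/\lambda_i\}$, and put $B=-\frac12\log\Gamma$. By \eqref{eq:jensen},
\[
\D_0\big(H,\max_jB_{jj}\big)\le\sum_i\min\{\lambda_i,\omega\},
\]
and the right side is the reverse waterfilling distortion at rate $b$. If the eigenvectors are Haar distributed, concentration on the sphere gives $\max_j\sqrt{B_{jj}}\le\sqrt b+C\sqrt{\|B\|_{\rm op}\log N/N}$ with probability at least $1-1/N$. So $\max_jB_{jj}\le b+1$ whenever $(b+1)\log(\lambda_1/\omega)\le N/(C\log N)$. In this regime, Split-GPTQ reaches waterfilling to within $O(\log\log N)$ bits at a fixed bit-width.

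\subsubsection{The Overhead Is Necessary}

\begin{proposition}\label{prop:necessary}
For infinitely many $N$ there are $X$ and $b$ with the following property. Any alphabets in $[-2,2]$ of size at most $2^{b'}$ that achieve $\|X(w-q)\|_2^2\le\D_0(H,b)$ for all $w\in[-1,1]^N$ have $b'\ge b+\frac12\log\log N-4$.
\end{proposition}

\begin{proof}
Let $k\ge2$, $N=k+2^k$ and $b=k$. Write vectors as $(x,y)$, with $x\in\R^k$ and $y$ indexed by $a\in\{\pm1\}^k$. Define $X$ by
\[
\|X(x,y)\|_2^2=\sum_a\Big(y_a-2^{b-1}\langle a,x\rangle/\sqrt k\Big)^2 .
\]
Let $\Gamma$ be the covariance of $x=2^{-b}g$ and $y_a=\langle a,g\rangle/(2\sqrt k)+2^{-b}g_a'$, with $g,g'$ independent standard Gaussian vectors. Its diagonal is at most $1$. Each coordinate has conditional variance $4^{-b}$ given all earlier ones, and at least that much given fewer. So $\Gamma$ is feasible and $\D_0(H,b)\le2^k4^{-b}\le1$.

Choose $w$ whose first $k$ entries are at distance at least $2^{-b'}$ from their alphabets. Let $w-q=(x,y)$ have error at most $1$, and take $a=\operatorname{sign}(x)$. Then $2^{b-1-b'}\sqrt k\le|y_a|+1\le4$. Hence $b'\ge b+\frac12\log k-3$, and $\log N\le2k$ gives the claim.
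\end{proof}

\section{Beyond Squared Error: Quantization in Arbitrary Norms}\label{sec:norm}

One may want to control another measure of error, such as the largest error over the calibration samples. For a given left factor $L$, a norm on $\R^m$ and a tolerance $\epsilon>0$, the acceptable rounding errors form the symmetric convex body
\[
K=\big\{x\in[-1,1]^N:\ \min_{h\in\R^r}\|X(x-Lh)\|\le\epsilon\big\}.
\]
We treat every convex body $K=-K\subseteq[-1,1]^N$. Let $K_S$ be its projection onto the coordinates in $S$, and let $\|\cdot\|_K$ be the norm with unit ball $K$. Define
\[
\beta(K)=\max_{S\ne\emptyset}\ \frac1{|S|}\log\frac{2^{|S|}}{\Vol(K_S)} .
\]

\begin{theorem}\label{thm:norm}
Let $b(K)$ be the least $b$ for which there are alphabets with $|\A_j|\le2^b$ and $[-1,1]^N\subseteq\A_1\times\dots\times\A_N+K$. Then
\[
\beta(K)\le b(K)\le\beta(K)+4\log\log N+C .
\]
Given an oracle for $\|\cdot\|_K$ and its subgradients, alphabets meeting the upper bound can be constructed with probability at least $0.9$ in time polynomial in $N$ and $\beta(K)$. Any $w\in[-1,1]^N$ can then be rounded to them, with error in $K$, in expected polynomial time.
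\end{theorem}

The order of the gap is optimal, by an example of the type used in \cite{kl}. For $K=\{x:\sum_j|x_j|/j\le1/N\}$ we have $\Vol(K_S)\ge(2/N)^{|S|}$, so $\beta(K)\le\log N$. Some $w$ is at distance at least $2^{-b}$ from the alphabet in every coordinate, so $b(K)\ge\log N+\log\ln N$.

We use two classical facts about a symmetric convex body $K'\subset\R^n$. First, there is a centered Gaussian vector $E$, with covariance $\Sigma$, such that
\begin{equation}\label{eq:ell}
\E\|E\|_{K'}\le\tfrac12,\qquad(\det\Sigma)^{1/2}\ge(C\log(n+1))^{-n}\Vol(K').
\end{equation}
This follows from Urysohn's inequality and the theorem of Figiel, Tomczak-Jaegermann and Pisier that some linear image $K''$ of $K'$ has $\E\|g\|_{K''}\,\E\|g\|_{(K'')^\circ}\le Cn\log(n+1)$, for $g$ standard Gaussian \cite[Chapters 1--3]{pisier}. Second, the Rogers--Shephard inequality \cite{rs} states that
\begin{equation}\label{eq:rs}
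\Vol(K'_S)\,\Vol\big(K'\cap\R^{[n]\setminus S}\big)\le\binom n{|S|}\Vol(K').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Projecting a covering onto $S$ gives $2^{|S|}\le2^{b|S|}\Vol(K_S)$, which is the lower bound.

\emph{One stage.} Let $T\subseteq[N]$ have size $n\ge1$, and take $E$ and $\Sigma$ from \eqref{eq:ell} for $K'=K_T$. Since $\E|E_j|\le\frac12$, we have $\Sigma_{jj}\le1$. For $S\subsetneq T$, the vector $E-\E[E\mid E_S]$ lies in $\R^{T\setminus S}$ and has covariance $\Sigma/\Sigma_S$. By Jensen's inequality its expected $K_T$-norm is at most $\frac12$, so it lies in $K_T$ with probability at least $\frac12$. Bounding its density by the maximum value gives $\Vol(K_T\cap\R^{T\setminus S})\ge\det(\Sigma/\Sigma_S)^{1/2}$. Together with \eqref{eq:ell} and \eqref{eq:rs}, this yields
\[
(\det\Sigma_S)^{1/2}\ge(C\log N)^{-n}\Vol(K_S)\qquad\text{for all nonempty }S\subseteq T .
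\]
With this constant $C$, set $b_0=\beta(K)+2\log(C\log N)$ and $h(S)=\log\det\Sigma_S+2b_0|S|$. Then $h(S)>0$ when $|S|\ge n/2$, while $h(\emptyset)=0$. So a minimizer $T'$ of $h$ has fewer than $n/2$ elements. For $S\subseteq T\setminus T'$, minimality gives
\[
\det(\Sigma/\Sigma_{T'})_S=\frac{\det\Sigma_{S\cup T'}}{\det\Sigma_{T'}}\ge4^{-b_0|S|}.
\]

Let $k=\lceil\log N\rceil$, and apply Theorem~\ref{thm:shape} to $(\Sigma/\Sigma_{T'})/(4k)^2$. We obtain alphabets for the coordinates in $T\setminus T'$, with
\[
\log|\A_j|\le b_0+\log(4k)+\log(30\ln(16N))\le\beta(K)+4\log\log N+C .
\]
Extend the rounding error by zero on $T'$. By (iii), its expected $K_T$-norm is at most $1/(4k)$. So for every input in $[-2,2]^{T\setminus T'}$, with probability at least $\frac12$, the output lies in the alphabets and the error lies in $\frac1kK_T$.

\emph{All stages.} Start with $T_0=[N]$ and set $T_{i+1}=T_i'$. After at most $k$ stages the set is empty. To round $w$, set $y=w$ and go through the stages in reverse order. At stage $i$, round the entries of $y$ in $T_i\setminus T_{i+1}$ with an error $x\in\frac1kK_{T_i}$ that vanishes on $T_{i+1}$. Choose $\tilde x\in\frac1kK$ that agrees with $x$ on $T_i$, and add it to $y$. This moves the current entries into their alphabets and does not change the entries rounded earlier. Throughout, $y\in w+K\subseteq[-2,2]^N$. The final $y$ is the required point.

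\emph{Running time.} The volume bound for $S=[N]$ shows that $K$ contains a ball of radius $2^{-\beta(K)N}/\sqrt N$. So the norms $\|\cdot\|_{K_T}$ and the lifts $\tilde x$ can be computed by convex optimization \cite{gls}, and $T'$ is found by submodular minimization \cite{schrijver}. To find $\Sigma$ we use a convex program as in \cite{dv}. Draw $CN^2$ standard Gaussian vectors $g$. By Gaussian concentration and a net of the unit sphere of the norm $A\mapsto\E\|Ag\|_{K_T}$, with probability at least $1-e^{-N^2}$ the sample mean of $\|Ag\|_{K_T}$ is within a factor $2$ of its expectation for all matrices $A$. Maximize $\log\det A$ over $A\succ0$ with sample mean at most $\frac14$. Then $\Sigma=A^2$ satisfies \eqref{eq:ell} with a larger constant. Constant-factor inaccuracies in the norms, the lifts and $(\det A)^{1/n}$ cost $O(1)$ bits.
\end{proof}

\section{Conclusions and Future Work}

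Up to $O(\log\log N)$ bits, the convex program \eqref{eq:D} gives the error of low-precision plus low-rank approximation for every calibration matrix. At this accuracy, an exhaustive search over $Q$, $L$ and $R$ has no advantage, on almost all weights, over a random left factor and a GPTQ pass with two digits per weight.

The results are asymptotic. We have not optimized constants or run experiments, and we make no claim of an improvement at two to four bits. Several theoretical questions also remain. Proposition~\ref{prop:necessary} shows that \eqref{eq:D} itself is accurate only to order $\log\log N$ bits, but it does not exclude an algorithm within $O(1)$ bits of \eqref{eq:opt}. For ranks much larger than $N'/b$, the factor $N'/(N'-r)$ in Theorem~\ref{thm:lower} leaves an additional gap. Finally, we do not treat alphabets whose range far exceeds that of the weights, and we do not determine what efficient algorithms can achieve on uniform grids.

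\appendix
\section{Proofs}\label{sec:proofs}

This appendix proves Proposition~\ref{prop:random}. We first estimate a single minor, then treat factors with few columns, and finally reduce the general case to that one.

\subsection{A Small-ball Estimate}

\begin{lemma}\label{lem:small}
There is an absolute constant $C_0>0$ with the following property. Let $A\succeq0$ have size $s$, let $r\ge1$ and $0\le k\le r/2$ be integers, and let $G\in\R^{s\times(r-k)}$ be standard Gaussian. For all $u\ge0$,
\[
\mathbb P\Big(\pi_k(A+GG^\top/r)<2^{-C_0s-u}\,\pi_r(A)\Big)\le2^{-(k+1)u/4}.
\]
\end{lemma}

\begin{proof}
If $s\le k$, both products equal $1$. Otherwise let $t=\min\{s,r\}$ and $a=t-k\ge1$. Let $U$ hold eigenvectors for the $t$ smallest eigenvalues of $A$, and put $B=U^\top G$. Consider the subspace spanned by the other $s-t$ eigenvectors and by the images under $U$ of the $a$ leading left singular vectors of $B$. It has dimension $s-k$. The compression of $A+GG^\top/r$ to it dominates $\operatorname{diag}(D,0)+M$, where $\det D=\pi_r(A)$, $M\succeq0$, and the lower right block of $M$ is $\operatorname{diag}(\sigma_i(B)^2/r)_{i\le a}$. Taking the Schur complement of that block and using Cauchy interlacing, we get
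\[
\pi_k(A+GG^\top/r)\ge\pi_r(A)\prod_{i\le a}\frac{\sigma_i(B)^2}{r}.
\]

Let $n=\max\{t,r-k\}$, so that $n\ge r/2$ and $n-a\ge k$. The standard Gaussian matrix $B$ has an $a\times n$ or $n\times a$ submatrix. The Gram determinant of this submatrix is at most $\prod_{i\le a}\sigma_i(B)^2$. It is distributed as a product of independent variables $\chi_d^2$, for $d=n-a+1,\dots,n$.

Stirling's formula gives $\E(\chi_d^2/d)^{-d/4}\le C^{d/4}$. Since $\alpha=(k+1)/4\le d/4$, Jensen's inequality gives $\E(\chi_d^2/d)^{-\alpha}\le C^\alpha$. The product of the degrees $d$ is at least $(n/e)^a\ge(r/2e)^a$. Hence $\E\prod_d(\chi_d^2/r)^{-\alpha}\le(2eC)^{s\alpha}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Random Factors with Few Columns}

\begin{lemma}\label{lem:few}
Let $1\le k\le N$, and let $\Gamma\succ0$ satisfy $\tr\Gamma\le N^4$ and $\pi_k(\Gamma_S)\ge4^{-b|S|}$ for all $S$. Let $L=G/\sqrt k$, with $G\in\R^{N\times k}$ standard Gaussian, and let $\Delta=C\log(k\log N)$ for a large absolute constant $C$. With probability at least $0.98$, $\det(\Gamma+LL^\top)_S\ge4^{-(b+\Delta)|S|}$ for all $S$.
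\end{lemma}

\begin{proof}
We may assume $\Delta\ge C_0+12$. Define
\[
f_L(S)=\log\det(\Gamma+LL^\top)_S+2b|S|,\qquad\phi(S)=\log\pi_k(\Gamma_S)+2b|S|\ge0,
\]
and write $f_0$ for $f_L$ at $L=0$. Call $S$ \emph{bad} if $f_L(S)<-2\Delta|S|$. Lemma~\ref{lem:small}, with $(k,0)$ in place of $(r,k)$, gives
\begin{equation}\label{eq:tail}
\mathbb P\big(f_L(S)<\phi(S)-C_0|S|-u\big)\le2^{-u/4}.
\end{equation}
Since $\sum_{s\ge1}N^sN^{-5s}\le0.01$, with probability at least $0.99$ we have
\begin{equation}\label{eq:crude}
f_L(S)\ge\phi(S)-(C_0+20\log N)|S|\qquad\text{for all }S .
\end{equation}

\emph{Step 1: the sets at risk.} Let $J(S)=I_k+L_S^\top\Gamma_S^{-1}L_S$, where $L_S$ consists of the rows in $S$. Then $f_L(S)=f_0(S)+\log\det J(S)$. For $A\subsetneq S$, define a linear map on $\R^N$ by
\[
B_{S,A}\,x=(\Gamma_S/\Gamma_A)^{-1/2}\big(x_{S\setminus A}-\Gamma_{S\setminus A,A}\,\Gamma_A^{-1}x_A\big).
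\]
Block elimination gives
\begin{equation}\label{eq:block}
B_{S,A}\,\Gamma B_{S,A}^\top=I,\qquad J(S)=J(A)+(B_{S,A}L)^\top(B_{S,A}L).
\end{equation}
In particular, $J$ is increasing in $S$. If $S$ is an inclusion-minimal bad set, it follows that
\begin{equation}\label{eq:core}
f_0(S)-f_0(A)\le-2\Delta|S\setminus A|\qquad\text{for all }A\subseteq S,
\end{equation}
because the left side is at most $f_L(S)-f_L(A)$. On the event \eqref{eq:crude}, a bad set also has $\phi(S)\le20|S|\log N$. Let $\mathcal R_s$ be the family of sets of size $s$ that satisfy this bound and \eqref{eq:core}. This family does not depend on $L$. We claim that its union $T$ satisfies
\begin{equation}\label{eq:claim}
|T|\le C_1ks\log N,
\end{equation}
where $C_1$ depends only on $C_0$. Given the claim, $|\mathcal R_s|\le(eC_1k\log N)^s$. By \eqref{eq:tail}, each member is bad with probability at most $2^{-\Delta s/4}$. For $C$ large, these probabilities sum to at most $0.01$ over all members and all $s\ge1$, which proves the lemma.

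\emph{Step 2: a few sets control all the matrices $J(S)$.} To prove \eqref{eq:claim}, assume $\mathcal R_s\ne\emptyset$. Fix one realization of $L$ for which \eqref{eq:crude} holds, $\|L\|_F^2\le2N$, and
\begin{equation}\label{eq:T}
f_L(T)\ge-(C_0+20)|T| .
\end{equation}
It exists because the three conditions fail with probabilities at most $0.01$, $\frac12$ and $2^{-5}$. All eigenvalues of $\Gamma+LL^\top$ are then at most $N^5$. Weyl's inequalities for a perturbation of rank $k$ give $f_L(S)\le\phi(S)+5s\log N\le25s\log N$ for $S\in\mathcal R_s$.

Let $\mathcal E(S)$ be the image of the unit ball of $\R^k$ under $J(S)^{1/2}$. These ellipsoids increase with $S$. As in the construction of an Auerbach basis, choose $x_1,\dots,x_k$ in $\bigcup_{S\in\mathcal R_s}\mathcal E(S)$ to maximize $|\det(x_1,\dots,x_k)|$. Say $x_i\in\mathcal E(S_i)$ with $S_i\in\mathcal R_s$, and let $T_0=S_1\cup\dots\cup S_k$. By Cramer's rule, every point of the union is a combination of the $x_i$ with coefficients in $[-1,1]$. It therefore lies in $k\,\mathcal E(T_0)$, and so
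\begin{equation}\label{eq:span}
J(S)\preceq k^2J(T_0)\qquad\text{for all }S\in\mathcal R_s .
\end{equation}
For any $A$, submodularity and \eqref{eq:crude} give
\[
f_L(A\cup S_i)\le f_L(A)+f_L(S_i)-f_L(A\cap S_i)\le f_L(A)+(C_0+45)s\log N .
\]
Hence $f_L(T_0)\le(C_0+45)ks\log N$.

\emph{Step 3: the other sets add few elements.} Let $n=|T\setminus T_0|$, and assume $n>0$. Cover $T\setminus T_0$ by at most $N$ sets $S_1',S_2',\dots$ from $\mathcal R_s$, each containing a new element. Let $A_i$ be the part of $S_i'$ that lies in $T_0$ or in an earlier set of the list. Stack the maps $B_{S_i',A_i}$ into an $n\times N$ matrix $B$.

Let $E=F+Lg$, where $F\sim\mathcal N(0,\Gamma)$ and $g\sim\mathcal N(0,I_k)$ are independent. The map $E_T\mapsto(E_{T_0},BE)$ is block triangular, with diagonal blocks $I$ and $(\Gamma_{S_i'}/\Gamma_{A_i})^{-1/2}$. Taking determinants of covariances and using \eqref{eq:core}, we find
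\begin{align*}
f_L(T)-f_L(T_0)&=\sum_i\big(f_0(S_i')-f_0(A_i)\big)+\log\det\Cov(BE\mid E_{T_0})\\
&\le-2\Delta n+\log\det\Cov(BE\mid E_{T_0}).
\end{align*}
We have $\Cov(g\mid E_{T_0})=J(T_0)^{-1}$. Predicting $BE$ by $BL\,\E[g\mid E_{T_0}]$ therefore shows that
\[
\Cov(BE\mid E_{T_0})\preceq2(M_1+M_2),\qquad M_1=B\Gamma B^\top,\quad M_2=BL\,J(T_0)^{-1}L^\top B^\top .
\]
By \eqref{eq:block}, $M_1$ has unit diagonal. The matrix $M_2$ has rank at most $k$, and by \eqref{eq:block} and \eqref{eq:span} its norm is at most $Nk^2\le N^3$. Thus
\[
\det\big(2(M_1+M_2)\big)\le2^n\det(I+M_1)\det(I+M_2)\le4^nN^{4k}.
\]
Combining these estimates with \eqref{eq:T} and $|T|\le n+ks$ gives
\[
-(C_0+20)(n+ks)\le(C_0+45)ks\log N-(2\Delta-2)n+4k\log N .
\]
Since $2\Delta-C_0-22\ge1$, we obtain $n\le(2C_0+69)ks\log N$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}}

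\begin{proof}
With probability at least $0.99$, every entry of $G$ has square at most $20\log N$. This gives the bound on the rows of $L$. Let $k=\lceil\log N\rceil$. If $r<2k$, apply Lemma~\ref{lem:few} with $r$ columns.

Otherwise write $L=[L_1\ L_2]$, where $L_2$ consists of the last $k$ columns, and put $\Gamma'=\Gamma+L_1L_1^\top$. Apply Lemma~\ref{lem:small} to each $\Gamma_S$ with $u=20|S|$. Each application fails with probability at most $N^{-5|S|}$. So with probability at least $0.98$,
\[
\pi_k(\Gamma'_S)\ge4^{-(b+C_0/2+10)|S|}\ \text{ for all }S,\qquad\tr\Gamma'\le2N+20N\log N\le N^4 .
\]
Condition on such an $L_1$, and apply Lemma~\ref{lem:few} to $\Gamma'$ and $L_2$. In both cases $\Delta=O(\log\log N)$, and the total failure probability is less than $0.1$.
\end{proof}

\end{document}
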